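# On the Limits of A Priori Complexity Bounds for the Maximal Admissible Set of Linear Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal admissible set (MAS) of a stable, observable linear system is determined by the output constraints up to a finite time $t^*$. Ossareh and Kolmanovsky proposed two methods for bounding $t^*$ without constructing the MAS. We determine how far such bounds can be improved for single-output systems with symmetric constraints. Let $T=1/(1-\rho)$, where $\rho$ is the spectral radius. Their first method overestimates $t^*+1$ by a factor of at most $2T\log(4T)$. When the order $n$ is part of the input, we show that no polynomial-time bound lowers this factor to $O(T^{1-\eta})$ for any $\eta>0$, unless P = NP. Under the Strong Exponential Time Hypothesis, even time $(t^*+1)^{1-\kappa}$, with $\kappa>0$ and up to polynomial factors, is insufficient. Time linear in $t^*+1$, up to such factors, achieves the factor $2n$. Unconditionally, every closed-form bound, in a sense that includes the Lyapunov bounds, loses a factor of order $T$ on some second-order systems. We also find the growth exponents of $t^*$ and of the first method for equally damped modes with random frequencies. The lower bounds for algorithms and formulas extend to constant inputs.

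## I. Introduction

We study the discrete-time system
$$x(t+1)=Ax(t),\qquad y(t)=Cx(t),\tag{1}$$
with state $x(t)\in\mathbb R^n$ and a scalar output that must satisfy $|y(t)|\le1$. Its *maximal admissible set* (MAS) is
$$O_\infty=\{x_0:|CA^tx_0|\le1\ \text{for all } t\ge0\}.$$
This set serves as a terminal constraint in predictive control and underlies reference governors. Gilbert and Tan [1] proved that, under stability and observability, finitely many times $t=0,\dots,t^*$ suffice to describe it. The least such $t^*$ is the *admissibility index*. It is normally found by solving linear programs (LPs) of increasing size.

To avoid these LPs, Ossareh and Kolmanovsky [2] gave two upper bounds on $t^*$. Method 1 expands $A^t$ by the Cayley–Hamilton theorem, and Method 2 uses Lyapunov level sets. They asked whether other expansions give better bounds, and why Method 1 won in all their experiments. Ahmadi and Günlük [3] had computed a Lyapunov-type bound in polynomial time, and Wang and Axehill [4] recently gave an explicit bound for difference inclusions. These bounds come without a guarantee of being close to $t^*$.

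The closest hardness results that we know concern other questions. Testing membership in the MAS of a general linear system is NP-hard [3], as a consequence of work by Blondel and Portier [5]. Verifying control invariance of a polytope is coNP-complete [6]. We know of no earlier limit on the accuracy of efficient bounds on $t^*$.

To state such a limit, let $\rho$ be the spectral radius of $A$, and call $T=1/(1-\rho)$ the time constant. Method 1 always returns at most $2(t^*+1)T\log(4T)$ (Lemma 2). We call a bound $m=m(A,C)$ **informative** if there are constants $a\ge1$ and $\eta\in(0,1]$ such that
$$t^*\le m\le a\,(t^*+1)^a\,T^{1-\eta}\tag{2}$$
for all stable, observable systems (1). This is a weak requirement. It allows any polynomial loss in $t^*$, and hence in $n\le t^*+1$, provided some power of $T$ is saved.

Our main result is that informative bounds cannot be computed in polynomial time unless P = NP. Under the Strong Exponential Time Hypothesis (SETH), their worst-case cost is essentially linear in the number of facets of the MAS, and we give an algorithm with that cost. In this sense, bounding the size of the MAS is as expensive as visiting all its inequalities.

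Two further results need no complexity hypothesis. First, no closed-form bound is informative, even for $n=2$, and neither is Method 1. Second, for a fixed number $n/2$ of equally damped modes with random frequencies, $t^*$ is typically of order $T^{n/(n+4)}$. Method 1 gives order $T^{n/(n+2)}$, and every closed-form bound gives order at least $T$.

Section II proves these results. Section III treats constant inputs, and Section IV lists open questions.

We write $\|\cdot\|_1$ for the sum of the moduli of the coefficients, $\mathbb Z_q$ for the integers modulo $q$, and $[\,\cdot\,]$ for the indicator of a condition. Logarithms are natural. A *response* is a sequence $y(t)=CA^tx_0$. Algorithms are deterministic and receive rational $(A,C)$ of total bit length $L$.

## II. Main Results: Unforced Systems

**Assumption 1.** System (1) has one output, $\rho<1$, and $(A,C)$ is observable.

Under this assumption $y(0),\dots,y(n-1)$ can be prescribed freely, so $t^*\ge n-1$. Lower bounds for this class also apply to any method designed for a larger class.

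### A. Power Series and the Baseline Bound

We first record that the sufficient condition in [2, Thm. 1] is also necessary. This is a standard separation argument.

**Lemma 1.** *Under Assumption 1, the following are equivalent for $N\ge1$:*

1. *$t^*<N$.*
2. *Every response satisfies $|y(N)|\le\max_{t<N}|y(t)|$.*
3. *$A^N=\sum_{i<N}\alpha_iA^i$ for some real $\alpha$ with $\|\alpha\|_1\le1$.*

*Moreover, $O_\infty$ has exactly $2(t^*+1)$ facets.*

*Proof.* Statement 1 implies 2 by scaling. If 2 holds, no hyperplane separates $CA^N$ from $\operatorname{conv}\{\pm CA^i:i<N\}$. Hence $C(A^N-\sum\alpha_iA^i)=0$ with $\|\alpha\|_1\le1$. Multiplying by powers of $A$ and using observability gives 3. Statement 3 implies 1 by induction on $t$.

The polar of $O_\infty$ is $\operatorname{conv}\{\pm CA^t:t\le t^*\}$, and it contains every $\pm CA^t$. By minimality of $t^*$, the point $CA^{t^*}$ is a nonzero vertex. Suppose some $CA^j$, $j\le t^*$, is a convex combination of the other $2t^*+1$ listed points. Multiplying by $A^{t^*-j}$ gives $CA^{t^*}=\pm CA^{t^*+i-j}$ for some $(\pm,i)\ne(+,j)$. This is impossible, since $CA^{t^*}\neq0$ and $I\pm A^s$ is invertible for $s\ge1$. So all the listed points are distinct vertices. ∎

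Write $A^t=\sum_{i<n}\beta_i(t)A^i$. Method 1 returns $m_1=t-1$ for the first $t\ge n$ with $\|\beta(t)\|_1\le1$. An estimate similar to the next one was used for Markov chains by Jerison [7].

**Lemma 2.** *Under Assumption 1, $\|\beta(t)\|_1\le(4T)^{n-1}e^{-t/(2T)}$ for all $t\geq0$. Hence $t^*\le m_1\le2nT\log(4T)$.*

*Proof.* Let $\lambda_i$ be the eigenvalues of $A$. Newton interpolation gives
$$\sum_i\beta_i(t)z^i=\sum_{j\le\min(t,n-1)}h_{t-j}(\lambda_1,\dots,\lambda_{j+1})\prod_{i\le j}(z-\lambda_i),$$
where $h_{t-j}$ is the sum of all $\binom tj$ monomials of degree $t-j$. The product has 1-norm at most $2^j\le(4T)^{n-1}(2T)^{-j}$. Therefore
$$\|\beta(t)\|_1\le(4T)^{n-1}\Big(\rho+\frac1{2T}\Big)^t=(4T)^{n-1}\Big(1-\frac1{2T}\Big)^t.\qquad∎$$

### B. Limits of Algorithms

SETH [8] asserts that for every $\kappa>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\kappa)v})$. Our main theorem is the following.

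**Theorem 1.** *Consider rational systems of arbitrary order that satisfy Assumption 1.*

1. *Unless P = NP, no polynomial-time algorithm computes an informative bound.*
2. *Under SETH, for every $\kappa>0$, no algorithm computes an informative bound in time $(t^*+1)^{1-\kappa}L^{O(1)}$.*
3. *A bound with $t^*\le m<2n(t^*+1)$ can be computed in time $(t^*+1)L^{O(1)}$. This bound is informative.*

The idea behind the lower bounds is to perturb a periodic system by a term of size $1/T$. If a given combinatorial problem is solvable, the perturbation acts as an average of time shifts, so no new output peak occurs after one period. Otherwise some response slowly gains amplitude, and its peak occurs at a time proportional to $T$.

The combinatorial problem is as follows. Given moduli $q_1,\dots,q_M$ and nonempty sets $R_c\subseteq\{0,\dots,q_c-1\}$, decide whether some integer $s$ satisfies
$$s\bmod q_c\in R_c,\qquad c=1,\dots,M.\tag{3}$$
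Let $Q_0=\operatorname{lcm}(q_1,\dots,q_M)$, and let $\ell_0,\dots,\ell_M$ be the $M+1$ smallest primes that do not divide $Q_0$. Put
$$Q=Q_0\ell_0\prod_{c=1}^M\ell_c^2,\qquad \bar n=\sum_{c=1}^M\ell_c^2(\ell_0+q_c),$$
$$K=1+\sum_{c=1}^M(|R_c|-1),\qquad J=8M(K+M)+3.$$

**Theorem 2.** *For every integer $T\ge9Q^2J^2$, one can construct, in time polynomial in $\bar n$ and $\log T$, a rational system of order at most $\bar n$ that satisfies Assumption 1, has time constant $T$, and has the following properties.*

1. *If (3) is solvable, then $A^Q=\sum_{k<Q}\alpha_kA^k$ with $\alpha_k\ge0$ and $\sum\alpha_k\le1$. In particular, $t^*<Q$.*
2. *If (3) is unsolvable, then $t^*\ge T/(16J^3)$.*

*Proof.* **Step 1: the state space.** By the Chinese remainder theorem, identify a point of $\mathbb Z_Q$ with
$$(u_0,u_1,\dots,u_M,\xi)\in\mathbb Z_{\ell_0}\times\prod_{c=1}^M\mathbb Z_{\ell_c^2}\times\mathbb Z_{Q_0}.$$
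Let $V$ be the space of real functions on $\mathbb Z_Q$ spanned by the following, for $c=1,\dots,M$:

- Type I: all functions of $(u_0,u_c)$.
- Type II: all products $h(u_c)\,p(\xi\bmod q_c)$, where $h$ sums to zero on each coset of the subgroup $\ell_c\mathbb Z_{\ell_c^2}$.

The functions $h$ allowed here are the real combinations of the characters of order exactly $\ell_c^2$. Thus the complexification of $V$ has a basis of characters of $\mathbb Z_Q$. It consists of those whose order, for some $c$, divides $\ell_0\ell_c^2$ or equals $\ell_c^2d'$ with $d'\mid q_c$. In particular, $V$ contains the constants, has dimension at most $\bar n$, and is invariant under the shift $(Uf)(t)=f(t+1)$.

**Step 2: signed measures that agree on $V$.** For an integer $s$, let $e_s$ be the unit mass at $(1,\dots,1,s)$. For $0\le r<q_c$, let $\mu_{c,r}$ be the probability measure under which $u_0=0$, $u_c=1$, $\xi=r$, and the remaining $u_{c'}$ are independent and uniform on $\ell_{c'}\mathbb Z_{\ell_{c'}^2}$. Define
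$$\nu_s=e_s+\sum_{c=1}^M\Big(\sum_{r\in R_c}\mu_{c,r}-\mu_{c,\,s\bmod q_c}\Big).$$
This measure has total mass $K$ and $\|\nu_s\|_1\le K+2M$. It is nonnegative if $s$ solves (3). We write $\nu_s(f)$ for the integral of $f$. Two properties hold for every $s$.

(P1) The marginal of $\nu_s$ on $(u_0,\dots,u_M)$ is nonnegative and independent of $s$. Indeed, the marginal of $\mu_{c,r}$ does not depend on $r$, and $|R_c|\ge1$. The marginal of $\nu_s$ has mass one at $(1,\dots,1)$, no other mass on $\{u_0=1\}$, and no mass on $\{u_c=1+\ell_c\}$ for $c\ge1$.

(P2) For a Type II function $f$ with index $c$,
$$\nu_s(f)=h(1)\sum_{r\in R_c}p(r).$$
Indeed, $\mu_{c',r}(f)=0$ for $c'\ne c$, and $e_s(f)$ cancels $\mu_{c,\,s\bmod q_c}(f)$.

Hence all the $\nu_s$ induce the same functional $\nu$ on $V$, which can be computed without knowing a solution. By (P1), (P2) and $|R_c|\le K$, each basis character $\chi$ satisfies $|\nu(\chi)|\le K$.

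**Step 3: the system.** Let $\delta_0$ be the unit mass at $0$, and let $\bar\mu$ be the uniform probability measure on $\mathbb Z_Q$. Put
$$g_s=4M(\nu_s-K\delta_0)+\bar\mu-2\delta_0,$$
so that $\|g_s\|_1\le J$. On $V$, define
$$G=\sum_{k\in\mathbb Z_Q}g_s(k)U^k,\qquad A=U\Big(I+\frac GT\Big),\qquad Cf=f(0).$$
By Step 2 and shift invariance, $G$ does not depend on $s$.

Each basis character $\chi$ is an eigenvector of $A$. The trivial character has eigenvalue $1-1/T$. Any other has eigenvalue
$$\chi(1)\Big(1-\frac{4MK+2}{T}+\frac{4M\nu(\chi)}T\Big),$$
of modulus at most $1-2/T$. So the time constant is $T$. The numbers $\chi(1)$ are distinct $Q$-th roots of unity, hence at least $4/Q$ apart, and each eigenvalue lies within $J/T<2/Q$ of its root. The eigenvalues are therefore distinct. Since $C\chi=1$, the pair is observable.

To obtain matrices, split $V$ according to the order $d\le\bar n$ of the characters. On each summand, use the first $\varphi(d)$ values of a function as coordinates, where $\varphi$ is Euler's function. Then $U$ is the companion matrix of the $d$-th cyclotomic polynomial, and $C$ reads the first coordinate. Since $U^d=I$ on this summand, $G$ depends only on the image of $g_0$ modulo $d$. That image is a combination of polynomially many explicit product measures. The construction therefore takes the stated time.

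**Step 4: the solvable case.** Let $s$ solve (3), so that $g_s(k)\ge1/Q$ for all $k\ne0$. We work in $\mathbb R[z]/(z^Q-1)$, where $\|\cdot\|_1$ is submultiplicative. Put
$$g=\sum_kg_s(k)z^k,\qquad\hat A=z(1+g/T),\qquad\sigma=QJ/T\le1/9.$$
For $0\le k\le Q$, the binomial expansion gives
$$\|\hat A^k-z^k\|_1\le e^\sigma-1\le2\sigma,\qquad\|\hat A^Q-1-Qg/T\|_1\le\sigma^2.$$
Define a linear map $\Phi$ by $\Phi(z^k)=\hat A^k$ for $0\le k<Q$. In the induced norm, $\|\Phi-I\|\le2\sigma$. Thus $\Phi$ is invertible and $\|\Phi^{-1}-I\|\le4\sigma$.

Let $\alpha=\Phi^{-1}(\hat A^Q)=1+\Phi^{-1}(\hat A^Q-1)$. Then
$$\|\alpha-1-Qg/T\|_1\le8\sigma^2+\sigma^2\le1/T.$$
It follows that $\alpha_k\ge Qg_s(k)/T-1/T\ge0$ for $k\ne0$, and $\alpha_0\ge1-\sigma-1/T>0$.

Substituting $U$ for $z$ in $\Phi(\alpha)=\hat A^Q$ gives $A^Q=\sum_{k<Q}\alpha_kA^k$. Applying this identity to the constant function gives
$$\rho^Q=\sum_{k<Q}\alpha_k\rho^k\ge\rho^{Q-1}\sum_{k<Q}\alpha_k.$$
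Hence $\sum\alpha_k\le1$, and Lemma 1 gives $t^*<Q$.

**Step 5: the unsolvable case.** Define $f=\sum_{c=1}^Mf_c-[u_0=1]$, where
$$f_c=\big([u_c=1]-[u_c=1+\ell_c]\big)[\xi\bmod q_c\notin R_c]+[u_c=1+\ell_c]+[u_0=1,\ u_c\ne1].$$
The first term of $f_c$ is of Type II and all other terms are of Type I, so $f\in V$. Also $0\le f_c\le2$ and $f(0)=0$.

Every $\xi$ violates some condition $c$ in (3). If $u_0=1$, then $f_c\ge1$ for this $c$, whether or not $u_c=1$. Hence $0\le f\le2M$. On the other hand, (P1) and (P2) give $\nu(f_c)=0$ and $\nu(f)=-1$.

Take the initial state $x_0=1-f/M$. It satisfies $\|x_0\|_\infty=x_0(0)=1$ and $\nu(x_0)=K+1/M$. Therefore
$$(Gx_0)(0)=4+\bar\mu(x_0)-2\ge1.$$
In the sup norm $U$ is an isometry and $\|G\|\le J$, so the response satisfies $|y(t)|\le e^{tJ/T}$ for all $t$.

Choose a multiple $t$ of $Q$ with $\tau=t/T\in[1/(4J^2),1/(2J^2)]$. This is possible because $T\ge4QJ^2$. Since $U^t=I$,
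$$y(t)=\big((I+G/T)^tx_0\big)(0)\ge1+\tau-(\tau J)^2\ge1+\frac1{8J^2}.$$
Every response attains its largest modulus by time $t^*$. Thus $e^{t^*J/T}\ge1+1/(8J^2)$, which gives $t^*\ge T/(16J^3)$. ∎

We now encode formulas by residues. This device is due to Stockmeyer and Meyer [9] and also underlies [5].

*Proof of Theorem 1, parts 1 and 2.* Take a $w$-CNF formula with $v$ variables, and split the variables into $b\ge w$ blocks of size at most $\lceil v/b\rceil$. Choose distinct primes $p_1,\dots,p_b\ge2^{\lceil v/b\rceil}$. Read the lowest bits of $s\bmod p_i$ as an assignment of block $i$.

For each set $c$ of $w$ blocks, let $q_c=\prod_{i\in c}p_i$. Let $R_c$ consist of the residues that satisfy all clauses contained in those blocks. If some $R_c$ is empty, the formula is unsatisfiable. Otherwise it is satisfiable exactly when (3) is solvable.

Suppose an algorithm computes a bound satisfying (2). We may assume that $a$ and $1/\eta$ are integers. Apply Theorem 2 with
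$$T=9Q^2J^2\,(16aJ^3Q^a)^{1/\eta}.$$
If the formula is satisfiable, then $m\le aQ^aT^{1-\eta}<T/(16J^3)$. If it is not, then $m\ge t^*\ge T/(16J^3)$. So $m$ decides satisfiability.

For part 1, take $w=3$, $b=v$, and the first $v$ primes. Then $M=\binom v3$, and the $\ell_c$ are among the first $M+v+1$ primes. Both $\bar n$ and $\log T$ are polynomial in $v$, so the reduction takes polynomial time.

For part 2, assume $\kappa<1$, fix any $w$, and let $b$ be a constant. By Bertrand's postulate we can take $p_i=O(2^{v/b})$. Now $M$ and the $\ell_c$ are bounded independently of $v$, so
$$Q=O(2^v),\qquad\bar n=O(2^{wv/b}),\qquad\log T=O(v).$$
On a satisfiable formula $t^*<Q$. The construction and the algorithm then take total time
$$O\big(v^{c_0}\,2^{(1-\kappa+c_0w/b)v}\big),$$
where $c_0$ is independent of $w$ and $b$. Choose $b\ge\max(w,4c_0w/\kappa)$, and answer "unsatisfiable" if this time limit is exceeded. This decides $w$-CNF satisfiability in time $O(2^{(1-\kappa/2)v})$ for every $w$, contradicting SETH. ∎

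**Remark 1.** In part 1 we may instead take $T=2^{v^c}$ with $c$ large. Thus, for every $\eta\in(0,1)$, it is NP-hard to distinguish $t^*\le\exp((\log T)^\eta)$ from $t^*\ge T/(\log T)^\eta$.

**Remark 2.** This answers the question in [2] about other expansions, in the worst case. By Lemma 1, the best expansion gives $t^*$ exactly. By Theorem 1, no polynomial-time rule for choosing an expansion is even informative, unless P = NP.

### C. A Matching Algorithm

Exact powers of $A$ can have bit length proportional to $t$, so a linear running time requires rounding. Rounding is delicate because a constraint may be redundant by an extremely small margin. We show that lengthening the horizon by a factor $n$ creates a usable margin.

For $N\ge n$, let $\omega(N)$ be the maximum of $y(N)$ over responses with $|y(t)|\le1$ for $t<N$.

**Lemma 3.** *Under Assumption 1, if $t^*<N$, then $\omega(nN)\le1-(4NT)^{-n}$.*

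*Proof.* A feasible response satisfies $|y(t)|\le1$ for all $t$. By Lemma 1, $y(t)=\sum_{s=1}^Na_sy(t-s)$ for $t\ge N$, with $\sum|a_s|\le1$. If $\sum|a_s|\le1/2$, then $y(nN)\le1/2$ and we are done.

Otherwise fix $s$ with $|a_s|\ge1/(2N)$, and let $\sigma$ be the sign of $a_s$. For $e=\pm1$ and $t\ge N$,
$$1-ey(t)\ge\sum_{s'}\big(|a_{s'}|-ea_{s'}y(t-s')\big)\ge\frac{1-e\sigma y(t-s)}{2N}.$$
Put $z_j=\sigma^jy(nN-js)$ for $0\le j\le n$. Iterating gives $0\le1-z_j\le(2N)^j(1-z_0)$.

Let $p(z)=\sum p_iz^i$ be the characteristic polynomial of $\sigma A^s$. Its roots have modulus at most $\rho$, so $|p(1)|\ge T^{-n}$ and $\|p\|_1\le2^n$. The Cayley–Hamilton theorem gives $\sum p_iz_{n-i}=0$. Hence
$$T^{-n}\le\Big|\sum_ip_i(1-z_{n-i})\Big|\le(4N)^n(1-z_0).\qquad∎$$

**Algorithm 1** (input $A$; output $m\ge t^*$).

1. Set $\hat T=2^{n^2}/|\det(I-A\otimes A)|$ and $N=1$.
2. Set $d=(4N\hat T)^{-n}$. Compute $\tilde\omega$ with $|\tilde\omega-\omega(nN)|\le d/2$.
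3. If $\tilde\omega\le1-d/2$, return $m=nN-1$. Otherwise double $N$ and go to step 2.

*Proof of Theorem 1, part 3.* The determinant equals $\prod_{i,j}(1-\lambda_i\lambda_j)$. One factor is $1-\rho^2\le2/T$, and the others have modulus at most 2. Thus $\hat T\ge T$, and $\hat T$ has bit length $L^{O(1)}$.

On termination $\omega(nN)\le1$, so $m\ge t^*$. By Lemma 3, the algorithm stops no later than the first $N>t^*$. Hence $N<2(t^*+1)$ throughout, and $\log N\le L^{O(1)}$ by Lemma 2. It remains to carry out step 2 in time $NL^{O(1)}$.

In the coordinates $x=(y(0),\dots,y(n-1))$, we have $y(t)=\beta(t)^{\mathsf T}x$, and the first $n$ constraints say $\|x\|_\infty\le1$. Let $\Gamma=(4\hat T)^n$ and $e=d/(4\Gamma)$. For $n\le t\le nN$, replace $\beta(t)$ by an approximation with 1-norm error at most $e$. Let $\tilde\omega$ be the value of the resulting LP. Dividing a feasible point of either LP by $1+e$ makes it feasible for the other. Since $\omega\le\Gamma$ by Lemma 2,
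$$|\tilde\omega-\omega|\le e(1+\omega)\le d/2.$$

To compute the approximations, use $\beta(t+1)=E\beta(t)$, where $E$ is the companion matrix [2, Thm. 3]. The columns of $E^t$ are $\beta(t),\dots,\beta(t+n-1)$, so its induced 1-norm is at most $\Gamma$. A rounding error of $e/(nN\Gamma)$ per step therefore suffices, and all numbers have $L^{O(1)}$ bits.

Finally, the ellipsoid method solves a rational LP with a number of steps and separation queries polynomial in the dimension and in the bit lengths of the objective and of a single inequality [10, Thm. 6.4.9]. Each query is answered by scanning $2nN$ inequalities. Summing over the doublings of $N$ gives the claimed time. ∎

### D. Limits of Closed-Form Bounds

We now turn to unconditional results in fixed dimension. Let $R(\theta)$ be the planar rotation by $\theta$, let $n=2k$, and consider
$$A=\rho\,\operatorname{diag}\big(R(\theta_1),\dots,R(\theta_k)\big),\qquad C=(1,0,\dots,1,0),\tag{4}$$
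with $0<\rho<1$ and distinct $\theta_j\in(0,\pi)$. The responses are $y(t)=\rho^t\sum_jb_j\cos(t\theta_j-\phi_j)$, with arbitrary $b_j\ge0$ and $\phi_j$.

A *closed-form bound* in dimension $n$ is a function $F(A,C)$ that satisfies $F\ge t^*$ on (4) and is definable in the real exponential field. This means that its graph is given by a finite formula built from real constants, $+$, $\times$, $<$, $\exp$, logical connectives, and quantifiers over the reals. Such formulas express logarithms, eigenvalues, Lyapunov equations, and semidefinite programs of fixed size. Method 2 before its final rounding is an example, even when optimized over all Lyapunov matrices.

We use one fact about these formulas. The real exponential field is o-minimal [11], so the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components [12, Ch. 3]. O-minimality was previously applied to invariants of linear systems in [13].

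**Theorem 3.** *Consider (4) with $n=2$.*

1. *For every closed-form bound $F$ there is an integer $q$ such that, for every sufficiently large $T$, some angle gives $t^*<q$ and $F\ge T/(8q^2)$.*
2. *For $\theta_1=2\pi/5+2/T$ and sufficiently large $T$, we have $t^*\le4$ and $m_1\ge cT$, where $c>0$ is an absolute constant.*

*Proof.* We first prove a claim for any $k$. Fix integers $1\le p<q$. If $T$ is large in terms of $q$, then
$$\theta_1=\frac{\pi p}q+\frac{6q}T\quad\Longrightarrow\quad t^*\ge\frac T{8q^2}.\tag{5}$$
Take $y(t)=\rho^t\cos(t\theta_1-\pi/(2q))$. For $t\le T/(8q^2)$, the phase is at distance at least $\pi/(4q)$ from $(\pi/q)\mathbb Z$. So
$$|y(t)|\le\cos\frac\pi{4q}\le e^{-\pi^2/(32q^2)}.$$
At the multiple of $q$ nearest to $\pi T/(12q^2)$, the value $|y(t)|$ tends to $e^{-\pi/(12q^2)}$ as $T\to\infty$. This is larger, since $\pi/12<\pi^2/32$, and (5) follows.

Now consider the set
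$$S=\{\theta_1\in(0,\pi)\setminus\{\theta_2,\dots,\theta_k\}:F<T/(8q^2)\}.$$
In the coordinates $\cos\theta_j$, these sets belong to one definable family. So $S$ has at most $H$ components, with $H$ independent of $T$, $q$ and the other angles. The set $S$ contains none of the angles in (5).

For part 1, take $k=1$ and $q=H+2$. For large $T$, the angles in (5) separate the $H+1$ points $\pi p/q$ from one another. One of these points therefore lies outside $S$. At that point $A^q=\pm\rho^qI$, so $t^*<q$.

For part 2, identify $A$ with the complex number $\lambda=\zeta e^{\mu/T}$, where $\zeta=e^{2\pi i/5}$ and $\mu\to-1+2i$ as $T\to\infty$. Note that $|\arg(-\mu)|\to\arctan2\approx63.4^\circ$.

The polygon $\operatorname{conv}\{\pm\lambda^j:0\le j\le4\}$ tends to a regular decagon, whose edges at the vertex $1$ make angles of $72^\circ$ with the inward radius. For large $T$ it therefore contains $\lambda^5=1+5\mu/T+O(T^{-2})$. Lemma 1 gives $t^*\le4$.

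Method 1 stops only when $\lambda^t\in P=\operatorname{conv}\{\pm1,\pm\lambda\}$ with $t\ge2$. The set $P$ tends to a rectangle whose edges make angles of $54^\circ$ and $36^\circ$ with the inward radius at each vertex. Let $2\le t\le2cT$, with $c$ small and $T$ large. There are two cases.

- If $t\bmod5\in\{2,3,4\}$, then $\lambda^t$ is within $O(c)$ of $\zeta^t$, which has positive distance from the rectangle.
- If $j=t\bmod5\in\{0,1\}$, then $\lambda^t=\lambda^j(1+z)$ with $z=e^{\mu(t-j)/T}-1\ne0$ and $|\arg(-z)|>60^\circ$. So $\lambda^t$ lies outside the tangent cone of $P$ at $\lambda^j$.

In both cases $\lambda^t\notin P$. Hence $m_1\ge cT$. ∎

### E. Comparison on Random Systems

The preceding examples use special angles. For typical angles the losses are smaller, but they are still powers of $T$.

**Theorem 4.** *Fix $n=2k$, a closed-form bound $F$, and $\delta\in(0,1)$. Draw $\theta$ in (4) uniformly from $(0,\pi)^k$. There is a $c>0$ such that, for every sufficiently large $T$, with probability at least $1-\delta$,*
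$$c\le\frac{t^*}{T^{n/(n+4)}}\le\frac1c,\qquad c\le\frac{m_1}{T^{n/(n+2)}}\le\frac1c,\qquad F\ge cT.$$

*Proof.* Put $v(t)=(e^{it\theta_j})_j\in\mathbb C^k$, with the norm $|z|^2=k^{-1}\sum|z_j|^2$. We use three facts, for integers $N\ge k+1$ and $0<r<1$. Implied constants depend only on $k$.

(a) The probability that $|v(s)\pm v(0)|\le r$ for some sign and some $1\le s\le N$ is $O(Nr^k)$. This is a union bound, since $s\theta$ is uniform modulo $\pi$.

(b) Outside an event of probability $O(1/(Nr^k))$, the following holds. For every $\phi\in\mathbb R^k$, every closed interval of length $N$ contains an integer $s$ with all $s\theta_j-\phi_j$ within $r$ of $2\pi\mathbb Z$.

To prove (b), it suffices to show that the lattice
$$\{(s/N,(s\theta-2\pi p)/r):s\in\mathbb Z,\ p\in\mathbb Z^k\}$$
has Euclidean covering radius at most $1/2$. By Banaszczyk's theorem [14], the covering radius times the length of a shortest nonzero dual vector is at most $(k+1)/2$. The dual vectors are $\big(N(l-h\cdot\theta/2\pi),\,rh/2\pi\big)$, with $l\in\mathbb Z$ and $h\in\mathbb Z^k$. A nonzero one shorter than $k+1$ must have $h\ne0$. There are $O(r^{-k})$ candidates for $h$, and each has probability $O(1/N)$ of giving such a vector. This proves (b).

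(c) Almost surely $v(0),\dots,v(n-1)$ form a real basis of $\mathbb C^k$, by the Vandermonde determinant. So for a large constant $\Gamma\ge1$, with probability as close to one as desired, $\|b\|_1\le\Gamma|\sum_{i<n}b_iv(i)|$ for all real $b$. We work on this event.

*Bounds on $t^*$.* Suppose $t^*<N$. Apply Lemma 1 to $y(t)=\rho^t\sum_j\cos((N-t)\theta_j)$. For some $1\le s\le N$, we obtain
$$\Big|\frac1k\sum_j\cos s\theta_j\Big|\ge\rho^s\ge1-\frac NT.$$
So the event in (a) occurs with $r=\sqrt{2N/T}$.

Conversely, suppose the conclusion of (b) holds with $r=\sqrt{N/T}$. Then $\cos r\ge e^{-r^2}\ge\rho^N$. Every response therefore has a time $s\in[0,N]$ with
$$y(s)\ge\rho^N\cos r\sum_jb_j\ge\rho^{2N}\sum_jb_j\ge|y(2N)|.\tag{6}$$
Hence $t^*<2N$. Taking $N$ to be a small, respectively large, constant multiple of $T^{k/(k+2)}$ makes the two failure probabilities as small as desired.

*Bounds on $m_1$.* We have $\rho^tv(t)=\sum_{i<n}\beta_i(t)\rho^iv(i)$. Suppose $t=m_1+1\le N$. Then $z=\rho^tv(t)$ is a convex combination $\sum p_ww$ of the unit vectors $w=\pm v(i)$, $i<n$, and
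$$\sum_wp_w|w-z|^2=1-|z|^2\le2N/T.$$
These vectors are at least $2/\Gamma$ apart. All except the one nearest to $z$, say $w_0=\pm v(i)$, are at distance at least $1/\Gamma$ from $z$. Their total weight is thus at most $2\Gamma^2N/T$, and $|z-w_0|\le4\Gamma^2N/T$. So the event in (a) occurs with $s=t-i\ge1$ and $r=5\Gamma^2N/T$.

Conversely, suppose the conclusion of (b) holds with $r=N/(2\Gamma T)$ and $N\ge n$. Choose $t\in[N,2N]$ with $|v(t)-v(0)|\le r$. For large $T$,
$$\|\beta(t)\|_1\le\rho^t(1+\rho^{-n}\Gamma r)\le e^{-N/T}(1+N/T)\le1.$$
Hence $m_1<2N$. Now take $N$ to be a small, respectively large, constant multiple of $T^{k/(k+1)}$.

*Bound on $F$.* By (5), each component of the set $S$ in the proof of Theorem 3 has length at most $2\pi/q$ when $T$ is large. Conditioning on $\theta_2,\dots,\theta_k$, the probability that $F<T/(8q^2)$ is at most $2H/q$. Choosing $q$ large completes the proof. ∎

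**Remark 3.** Under Assumption 1, with $A\ne0$, Method 1 is never worse than the Lyapunov bound $m_2$ of [2, Thm. 5]. By construction of $m_2$, the inequalities $|y(t)|\le1$ for $t<n$ force $|y(m_2+1)|<1$. Since those $n$ values are free, $m_2+1\ge n$ and $\|\beta(m_2+1)\|_1<1$. Thus $m_1\le m_2$. Theorem 4 shows that on (4) the ratio $m_2/m_1$ is typically at least of order $T^{2/(n+2)}$.

## III. Main Results: Systems with Constant Input

We now add a constant input $u$ to the single-output system:
$$x(t+1)=Ax(t)+Bu,\qquad y(t)=Cx(t)+Du.$$
Let $\mathbb Y=[-y^l,y^u]$ with $y^l,y^u>0$, and let $\epsilon\in(0,1)$. Following [1], [2], impose $y(\infty)\in(1-\epsilon)\mathbb Y$. Let $t^*_\epsilon$ be the least $m$ such that this condition, together with $y(t)\in\mathbb Y$ for $t\le m$, implies $y(t)\in\mathbb Y$ for all $t$. We keep $t^*$ for the unforced index with symmetric constraints.

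**Theorem 5.** *Under Assumption 1, $t^*_\epsilon\ge t^*$. If every response of (1) satisfies*
$$y(N)\le\max\{0,y(0),\dots,y(N-1)\},\tag{7}$$
*then $t^*_\epsilon<N$. Consequently:*

1. *For any fixed rational $\mathbb Y$ and $\epsilon$, parts 1 and 2 of Theorem 1 hold with $t^*_\epsilon$ in place of $t^*$.*
2. *Part 1 of Theorem 3 holds for closed-form bounds on $t^*_\epsilon$, with $t^*_\epsilon<2q$.*
3. *The two-sided estimate of $t^*$ in Theorem 4 holds for $t^*_\epsilon$, with constants independent of $B$, $D$, $\mathbb Y$ and $\epsilon$.*

*Proof.* Take $u=0$ and a response with $|y(t)|\le1$ for $t\le t^*_\epsilon$. Both sequences $\pm\min(y^l,y^u)\,y$ lie in $\mathbb Y$ up to that time, and hence forever. So $|y(t)|\le1$ for all $t$, and $t^*\le t^*_\epsilon$.

For a general constant input, $y(t)-y(\infty)$ is a response of (1). Applying (7) to its shifts and their negatives gives
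$$y(t+N)\in\operatorname{conv}\{y(\infty),y(t),\dots,y(t+N-1)\}.$$
Induction on $t$ yields $t^*_\epsilon<N$.

The lower bounds on $t^*$ in Section II therefore carry over. The required upper bounds also carry over, because (7) holds in each case:

- In the solvable case of Theorem 2, it holds with $N=Q$, since the expansion has nonnegative coefficients with sum at most one.
- At the angle $\pi p/q$, it holds with $N=2q$, since $A^{2q}=\rho^{2q}I$.
- In Theorem 4, it follows from (6), with horizon $2N$. ∎

**Remark 4.** The stopping rule of [2, Alg. 3] for constant inputs requires $\|\beta(t)\|_1\le\epsilon$. Evaluating the expansion at a dominant eigenvalue gives $\rho^t\le\|\beta(t)\|_1$. That algorithm thus returns at least $(T-1)\log(1/\epsilon)-1$. On the random systems (4), the true index is typically of order $T^{n/(n+4)}$, uniformly in $\epsilon$.

## IV. Conclusions and Future Work

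For single-output systems with symmetric constraints, Method 1 can lose a factor of order $T$ and never loses more than order $T\log(4T)$. No closed-form bound saves a power of $T$, and no polynomial-time algorithm does so unless P = NP. Under SETH, saving such a power takes worst-case time essentially linear in the number of facets of the MAS, and Algorithm 1 attains this rate up to polynomial factors.

The reduction uses systems of growing order. Whether informative bounds can be computed in polynomial time for each fixed $n$ remains open. Theorem 3 shows that such a method could not be a closed-form formula, and Theorem 4 suggests using lattice reduction. Other open questions are whether the factor $2n$ in Algorithm 1 can be made constant, and what the typical exponents are when the modes have unequal damping.
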